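# Score Matching and Maximum Likelihood: Efficiency in Regular Models and the Sharp Diffusion Horizon for Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimator that minimizes the denoising score matching loss integrated along a variance-preserving diffusion. Luo and Hashemi (2026) proved that it is asymptotically efficient in symmetric two-component mixed linear regression (MLR) whenever the terminal retained-signal level $a$ tends to zero. Their theorem fixes the dimension and a nonzero signal, and requires covariates with a positive density and four moments.

We strengthen it in two directions. First, every vanishing schedule is efficient in every conditional model that meets the classical conditions for maximum likelihood. For MLR with any number of components, two covariate moments suffice, and no fixed positive level is efficient. Second, for symmetric MLR with Gaussian covariates and weights bounded away from zero, we give finite-sample guarantees that are uniform in the dimension $d$ and the signal-to-noise ratio $s$. For $n\ge Cd$, the estimator attains the minimax rate at every $s\ge0$, with no logarithmic factor. For $s$ bounded below, its covariance exceeds the inverse Fisher information by exactly the order $\min\{(as^2)^2,(as^2)^{1/2}\}$, so this excess vanishes if and only if $as^2\to0$.

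## 1 Introduction

A diffusion model is trained by matching scores along a path of increasing noise, and the path must stop somewhere. Whatever the data still reveal about the parameters at that point is left out of the objective. Mixtures make this loss visible, because well-separated components stay distinguishable long after noise is added.

Our main example is symmetric two-component MLR,

$$
y\mid x\ \sim\ \tfrac{1+\tanh\nu^*}{2}\,\mathcal N(\langle\theta^*,x\rangle,1)+\tfrac{1-\tanh\nu^*}{2}\,\mathcal N(-\langle\theta^*,x\rangle,1),\tag{1}
$$

where the regression vector $\theta^*\in\mathbb R^d$ and the imbalance $\nu^*\in\mathbb R$ are both unknown.

> **Questions:** *Is efficiency under an arbitrarily slow terminal schedule special to model (1), or does it hold in regular models generally? When the dimension and signal strength vary with the sample size, how accurate is score matching, and how long must the diffusion run to match maximum likelihood?*

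**Score matching and statistical efficiency.** Score matching without noise can be far less efficient than the maximum-likelihood estimator (MLE) on multimodal laws (Koehler et al., 2023). Chewi et al. (2025) showed that integrating along a diffusion restores efficiency in regular parametric families. They assumed consistency, moment bounds, and a terminal level $a_n=o(1/n)$.

Luo and Hashemi (2026), the work closest to ours, proved consistency in model (1) and relaxed the schedule to $a_n\to0$. They also derived the sandwich covariance for a positive limiting level. Their argument bounds derivatives of the terminal term through explicit formulas for (1), and its Hessian bounds use fourth moments.

**Dimension, separation, and the horizon.** Lütke Schwienhorst et al. (2026) bounded the finite-sample error for one mixing weight with known component means, and showed that a horizon tuned to the separation avoids the deterioration of ordinary score matching. Dennehy et al. (2026) related weight recovery to score sensitivity at intermediate noise levels. Miyatake (2026) studied score estimation over growing linear approximation spaces.

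For balanced two-component regression, Chen et al. (2018) determined the minimax rates. Kwon et al. (2021) showed that Expectation-Maximization with known equal weights attains them up to logarithms. We know of no earlier dimension-explicit guarantee for path-integrated score matching in MLR.

### 1.1 Technical Overview and Contributions

The path-integrated loss is a noise-averaged negative log-likelihood of the clean response given the terminal one. That conditional likelihood is the recovery likelihood of Gao et al. (2021). We analyze it as a whole, which avoids having to show that the terminal term is small.

- **Statistical Guarantees for Regular Conditional Models** (Section 3). We construct a minorant of the loss that inherits the Lipschitz bounds of the clean log-likelihood and is tight to second order. This gives consistency and asymptotic normality with no regularity assumption on the diffused model (Main Theorem 3.1). Corollary 3.2 contains the statistical main theorem of Luo and Hashemi, weakens its hypotheses, extends it to $K$ components, and adds a converse.

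- **Finite-Sample Guarantees for Mixed Linear Regression** (Section 4). We prove minimax rates at every signal strength, including $\theta^*=0$ (Main Theorem 4.1). We then prove a linear expansion in growing dimension and find the exact order of the efficiency loss (Main Theorem 4.2).

**Table 1: Comparison with related work.**

| | Model | Main assumptions | Terminal level for efficiency | Finite-sample result |
|---|---|---|---|---|
| Chewi et al. (2025) | Regular families | Consistency; moment bounds | $o(1/n)$ suffices | None for parameters |
| Luo and Hashemi (2026) | Model (1) | Positive covariate density; four moments | $o(1)$ suffices | None |
| Main Theorem 3.1 | Regular conditional families | Classical likelihood conditions | $o(1)$ suffices | None |
| Corollary 3.2 | Model (1); $K$-component MLR | Nondegenerate covariates; two moments | If and only if $o(1)$ | None |
| Main Theorems 4.1–4.2 | Model (1), varying $d$ and $s$ | Gaussian covariates; bounded $\nu$ | If and only if $as^2\to0$ | Minimax rate for $n\ge Cd$ |

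**Organization.** Section 2 fixes the setting. Sections 3 and 4 state the results and sketch their proofs, and Section 5 concludes. Complete proofs are in Appendices A–C.

## 2 Problem Setup

### 2.1 Conditional Models and Variance-Preserving Diffusion

We observe $n$ independent copies of $(x,y)$, where $y\in\mathbb R^{d_y}$ has conditional density $p_{\vartheta^*}(y\mid x)$. The densities $p_\vartheta(\cdot\mid x)$, $\vartheta\in\Theta$, are positive on a set that does not depend on $\vartheta$. The response at retained-signal level $a\in[0,1)$ is

$$y_a=\sqrt a\,y+\sqrt{1-a}\,\xi,$$

where $\xi$ is an independent standard Gaussian vector. Its conditional density under $\vartheta$ is $p_{\vartheta,a}$. Our terminal level is the $\bar\alpha_T$ of Luo and Hashemi. For the Ornstein–Uhlenbeck process it equals $\mathrm e^{-2T}$.

### 2.2 Score Matching Loss and the Likelihood Bridge

Let $\mathbb P_n$ be the sample average and $\mathbb E_\xi$ the average over $\xi$ alone. For $0<a<1$, the path-integrated objective is

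$$
\int_a^1\frac1{2\alpha}\,\mathbb P_n\mathbb E_\xi\Big[\|\nabla\log p_{\vartheta,\alpha}(y_\alpha\mid x)\|^2+\frac{2\langle\nabla\log p_{\vartheta,\alpha}(y_\alpha\mid x),\xi\rangle}{\sqrt{1-\alpha}}\Big]\,\mathrm d\alpha ,
$$

with gradients taken in the response. Suppose each $p_\vartheta(\cdot\mid x)$ is continuous and has a finite second moment, as in MLR. By Lemma 1 of Chewi et al. (2025), the objective then equals $\mathbb P_nf_{a,\vartheta}+\frac{d_y}2\log a$, where

$$
f_{a,\vartheta}(x,y)=-\log p_\vartheta(y\mid x)+\mathbb E_\xi\log p_{\vartheta,a}(y_a\mid x).\tag{2}
$$

We work with (2) throughout. At $a=0$ it is the negative log-likelihood up to a constant, so the MLE is included.

### 2.3 Notations on Operators and Covariances

We write $\mathbb E$ for expectation under $\vartheta^*$ and $\|\cdot\|_q$ for the $L^q$ norm. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_H^2=v^\top Hv$. Put

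$$\lambda_\vartheta=\log(p_\vartheta/p_{\vartheta^*}),\qquad F_\vartheta=f_{a,\vartheta}-f_{a,\vartheta^*}.$$

For an integrable function $g(x,y)$, define

$$\mathbb E_ag=\mathbb E[g\mid x,y_a],\qquad \bar g=g-\mathbb E_ag,\qquad T_ag=\mathbb E_\xi\mathbb E_ag .$$

Thus $T_a$ adds noise to $y$ and then resamples $y$ from its posterior. It is the data-augmentation operator studied by Liu et al. (1994).

Let $\dot\ell$ be the parameter score at $\vartheta^*$ and $I=\mathbb E\dot\ell\dot\ell^\top$ the Fisher information. Set

$$\psi_a=(1-T_a)\dot\ell,\qquad H_a=\mathbb E\psi_a\dot\ell^\top,\qquad\Gamma_a=\mathbb E\psi_a\psi_a^\top,\qquad V_a=H_a^{-1}\Gamma_aH_a^{-1}.$$

Terminal levels are deterministic, and estimators are measurable.

## 3 Statistical Guarantees for Regular Conditional Models: Consistency and Asymptotic Normality

In this section the model is fixed and $n\to\infty$. The following conditions involve only the clean likelihood. Near the truth we abbreviate $\lambda_{\vartheta^*+h}$ to $\lambda_h$, and likewise for $F$.

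- **(A1)** $\Theta$ is a compact metric space, $\vartheta\mapsto\lambda_\vartheta$ is continuous, and $\mathbb E\sup_\vartheta|\lambda_\vartheta|<\infty$.
- **(A2)** A neighborhood of $\vartheta^*$ in $\Theta$ is an open subset of $\mathbb R^p$, $\|\mathrm e^{\lambda_h/2}-1-\frac12h^\top\dot\ell\|_2=o(\|h\|)$, and $I\succ0$.
- **(A3)** There are $\delta_0>0$ and functions $L,M\ge0$ with $\mathbb EL^2+\mathbb EM<\infty$ such that $|\lambda_h-\lambda_{h'}|\le(L+\delta M)\|h-h'\|$ whenever $\|h\|,\|h'\|\le\delta\le\delta_0$.

Condition (A1) is a standard hypothesis for consistency of the MLE. With $M=0$, conditions (A2) and (A3) are the regularity hypotheses of van der Vaart (1998, Theorem 5.39). Allowing a merely integrable $M$ is what removes the fourth moment in MLR.

**Main Theorem 3.1 (Consistency and Asymptotic Normality in Regular Models).** *Let $a_n\to a\in[0,1)$, and let $\widehat\vartheta_n$ minimize $\mathbb P_nf_{a_n,\vartheta}$ over $\Theta$ up to $o_P(1/n)$.*

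1. *Under (A1), the distance from $\widehat\vartheta_n$ to $\Theta^*=\{\vartheta:\lambda_\vartheta=0\text{ a.s.}\}$ tends to zero in probability.*
2. *Under (A2) and (A3), $H_a\succ0$. If also $\widehat\vartheta_n\to\vartheta^*$ in probability, then*
$$\sqrt n(\widehat\vartheta_n-\vartheta^*)=H_a^{-1}\sqrt n\,\mathbb P_n\psi_a+o_P(1)\ \xrightarrow{\mathsf d}\ \mathcal N(0,V_a).$$
3. *Under (A2), $V_0=I^{-1}$ and $I^{-1}\preceq V_a\preceq H_a^{-1}$. Moreover, $V_a=I^{-1}$ if and only if $T_a$ maps the span of the coordinates of $\dot\ell$ into itself.*

*In particular, the limit in part 2 is efficient for every schedule $a_n\to0$.*

**Proof sketch.** **Step 1. Decomposition.** With $\varphi(u)=\mathrm e^u-1-u$, Bayes' rule gives

$$F_\vartheta=-(1-T_a)\lambda_\vartheta+\mathbb E_\xi\log\{1+\mathbb E_a\varphi(\bar\lambda_\vartheta)\}.\tag{3}$$

The first term is centered and linear in $\lambda_\vartheta$. The second is nonnegative.

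**Step 2. A Lipschitz minorant.** We cap the slope of $\varphi$ at one. The resulting minorant has increments bounded by $(1+3T_a)|\lambda_\vartheta-\lambda_{\vartheta'}|$, so the classical empirical process bounds apply to it at every $a$.

**Step 3. Tightness of the minorant.** The gap between the loss and the minorant has mean $o(\|h\|^2)$. We only need to control it at finitely many comparison points, which Markov's inequality does. The full proof is in Appendix B.

We apply the theorem to two models.

- **(M1)** Model (1) with $\theta^*\neq0$, fitted over all of $\mathbb R^d\times\mathbb R$.
- **(M2)** The model $y\mid x\sim\sum_{k=1}^K\pi_k\mathcal N(\langle\theta_k,x\rangle,\sigma_k^2)$ with $K\ge2$. The weights range over the closed simplex, and each $(\theta_k,\sigma_k)$ ranges over one compact subset of $\mathbb R^d\times(0,\infty)$. The true weights are positive, and the true pairs are distinct interior points.

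**Corollary 3.2 (Efficiency in MLR under Second Moments).** *Suppose that $\mathbb E\|x\|^2<\infty$, that no finite union of hyperplanes through the origin contains $x$ almost surely, and that $\limsup a_n<1$. In (M1) and (M2), a global minimizer exists with probability tending to one and is consistent up to relabeling of the components. After relabeling,*

$$\sqrt n(\widehat\vartheta_n-\vartheta^*)\xrightarrow{\mathsf d}\mathcal N(0,I^{-1})\quad\Longleftrightarrow\quad a_n\to0 .$$

*If $a_n\to a\in(0,1)$, the limit is $\mathcal N(0,V_a)$ with $V_a\ne I^{-1}$.*

**Remark (Covariate Laws).** The hyperplane condition holds whenever $x$ has a density, and it allows an intercept. It therefore covers the Gamma and uniform designs that Luo and Hashemi examined numerically outside their theorem. The moment condition also admits heavy-tailed designs such as Student $t_3$.

## 4 Finite-Sample Guarantees for Mixed Linear Regression: Minimax Rates and the Sharp Horizon

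We now take model (1) with $x\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. The estimator is equivariant under invertible linear maps of $x$, so we use coordinates in which $\Sigma=\mathrm{Id}$. The estimator does not need to know $\Sigma$.

Fix $\bar\nu>0$, $\bar a\in[1/2,1)$ and $s_0\in(0,1]$. Assume $|\nu^*|\le\bar\nu/2$ and $0\le a\le\bar a$. Let $\widehat\vartheta_a=(\widehat\theta,\widehat\nu)$ be any global minimizer of $\mathbb P_nf_{a,\vartheta}$ over $\mathbb R^d\times[-\bar\nu,\bar\nu]$, with the joint sign chosen so that $\langle\widehat\theta,\theta^*\rangle\ge0$. Write

$$s=\|\theta^*\|,\qquad\tau=as^2 .$$

Thus $\tau$ is the squared signal-to-noise ratio left at the end of the diffusion. Here and in Appendix C, the constants $c,C$ and those implied by $\asymp$ depend only on $(\bar\nu,\bar a,s_0)$. Between matrices, $\asymp$ refers to the positive semidefinite order.

### 4.1 Minimax Rates at Every Signal Strength

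**Main Theorem 4.1 (Finite-Sample Rates).** *Let $\theta^*\in\mathbb R^d$ be arbitrary, $t\ge1$, $n\ge C(d+t)$, and $r=\sqrt{(d+t)/n}$. With probability at least $1-C\mathrm e^{-t}$,*

$$\|\widehat\theta-\theta^*\|\le C\min\big\{\sqrt r,\ r(1+1/s)\big\}.$$

*On the same event,*

$$|\widehat\nu-\nu^*|\le Cr(1+\tau)^{1/4}\ \text{ if }s\ge s_0,\qquad\|\widehat\theta\tanh\widehat\nu-\theta^*\tanh\nu^*\|\le Cr\ \text{ if }s<s_0 .$$

**Proof sketch.** The loss dominates a phase-retrieval loss, which confines $\widehat\theta$ to a ball of constant radius around $\theta^*$. Inside that ball we find a metric that controls both the population excess loss from below and the variance of its increments from above. At low signal the metric compares $\theta\tanh\nu$ and $\theta\theta^\top$. At high signal it discounts $\nu$ by $(1+\tau)^{-1/4}$. Chaining then gives error $Cr$ in this metric. The full proof is in Appendix C.

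**Remark (Optimality).** The three regimes $(d/n)^{1/4}$, $s^{-1}(d/n)^{1/2}$ and $(d/n)^{1/2}$ match the lower bounds of Chen et al. (2018) for balanced mixtures. The bounds of Kwon et al. (2021) assume known equal weights and contain logarithms of $n$ and $s$. They concern an algorithm, whereas ours concerns the global minimizer.

### 4.2 Efficiency in Growing Dimension

**Main Theorem 4.2 (Linear Expansion and Exact Order of the Efficiency Loss).** *Let $s\ge s_0$.*

1. *For each $\gamma\in(0,1)$ there is $C_\gamma$, depending only on $(\gamma,\bar\nu,\bar a,s_0)$, such that if $n\ge C_\gamma d\sqrt{1+\tau}$, then with probability at least $1-\gamma$,*
$$\big\|\widehat\vartheta_a-\vartheta^*-H_a^{-1}\mathbb P_n\psi_a\big\|_{H_a}\le C_\gamma(1+\tau)^{1/4}\,\frac dn .$$
2. *The covariance satisfies*
$$V_a\asymp H_a^{-1}\asymp\operatorname{diag}\big(\mathrm{Id}_d,\sqrt{1+\tau}\big),\qquad\|V_a-I^{-1}\|\asymp\min\{\tau^2,\sqrt\tau\}.$$
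3. *Let $d,\theta^*,\nu^*,a$ depend on $n$, with $d^2\sqrt{1+\tau}=o(n)$. For every deterministic sequence of nonzero $u\in\mathbb R^{d+1}$,*
$$\frac{\sqrt n\,u^\top(\widehat\vartheta_a-\vartheta^*)}{\sqrt{u^\top V_au}}\xrightarrow{\mathsf d}\mathcal N(0,1).$$
*The same statement with $I^{-1}$ in place of $V_a$ holds if and only if $as^2\to0$.*
4. *If only $d=o(n)$ and $as^2\to0$, the distance to the MLE satisfies $\|\widehat\vartheta_a-\widehat\vartheta_0\|=o_P(\sqrt{d/n})$.*

**Proof sketch.** An observation informs the objective about $\nu$ mainly when its components overlap at the terminal level, that is, when $a\langle\theta^*,x\rangle^2\lesssim1$. Such observations form a fraction of order $(1+\tau)^{-1/2}$. Tracking this fraction in the estimating equation gives part 1. The efficiency loss is governed by the distance from $T_a\dot\ell$ to the span of $\dot\ell$. We bound that distance below by comparing how the two functions vary with $\langle\theta^*,x\rangle$. The full proof is in Appendix C.

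**Remark (Terminal Schedules).** With $a=\mathrm e^{-2T}$, the efficiency criterion is $T-\log s\to\infty$. It involves neither $n$ nor $d$. When $s$ grows, $a\to0$ is no longer enough. Stopping too early keeps the optimal rate for $\theta^*$, but multiplies the asymptotic variance of $\widehat\nu$ by a factor of order $s\,\mathrm e^{-T}$.

## 5 Conclusions

For the first question, Main Theorem 3.1 shows that the classical likelihood conditions make every vanishing schedule efficient. Corollary 3.2 shows that in MLR no positive limiting level does so. For the second, Main Theorems 4.1 and 4.2 show that the regression vector is estimated at the minimax rate even with a short diffusion, while joint efficiency is decided by $as^2$.

All results concern minimizers of the exactly averaged objective and make no computational claim. Section 4 assumes Gaussian covariates and a bounded imbalance. When $s\to0$, it gives rates but no limit law.

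# Appendices

Appendix A constructs the minorant. Appendix B proves the results of Section 3, and Appendix C proves those of Section 4. Standard facts on nets, symmetrization, Dudley's integral, VC classes and Gaussian matrices can be found in Vershynin (2018).

## A Auxiliary Identities and Bounds for the Diffused Model

**Lemma A.1 (The Operator $T_a$).**

1. *$T_a$ preserves positivity and means, and is a contraction on $L^1$ and $L^2$. On $L^2$ it is self-adjoint with $0\preceq T_a\preceq1$. For $g\in L^1$, the families $\{\mathbb E_ag\}_a$ and $\{T_ag\}_a$ are uniformly integrable.*
2. *For $g\in L^2$, the map $a\mapsto T_ag$ is continuous from $[0,1)$ to $L^2$, and $T_0g=\mathbb E[g\mid x]$.*
3. *If $\bar g=0$ almost surely, then $g$ is almost surely a function of $x$.*

*Proof.* The operator $T_a$ is $\mathbb E_a$ followed by its adjoint $\mathbb E_\xi$, and both are conditional expectations. This gives part 1.

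Let $y'$ be a conditionally independent copy of $y$ given $(x,y_a)$, so that $T_ag=\mathbb E[g(x,y')\mid x,y]$. Let $q_a$ be the Gaussian transition density. Given $x$, the triple $(y,y_a,y')$ has density

$$p_{\vartheta^*}(y)\,p_{\vartheta^*}(y')\,q_a(u\mid y)\,q_a(u\mid y')/p_{\vartheta^*,a}(u),$$

which is continuous in $a$. By Scheffé's lemma, the law of $(x,y,y')$ is continuous in total variation. Part 2 follows for bounded $g$, and then for all $g\in L^2$ by contraction.

Since $q_a>0$, the law of $y$ given $(x,y_a)$ is equivalent to its law given $x$. This gives part 3. ∎

Define $\varphi_1(u)=\int_0^u\min\{\mathrm e^v-1,1\}\,\mathrm dv$. Then

$$0\le\varphi_1\le\varphi,\qquad|\varphi_1'(u)|\le\min\{1,2|u|\},\qquad|\varphi_1(u)-u^2/2|\le C\min\{u^2,|u|^3\}.\tag{4}$$

Also $\varphi_1=\varphi$ on $(-\infty,\log2]$, and $\varphi_1$ vanishes only at zero. Put

$$J_a(g)=\mathbb E_\xi\log\{1+\mathbb E_a\varphi_1(\bar g)\},\qquad\underline F_\vartheta=-(1-T_a)\lambda_\vartheta+J_a(\lambda_\vartheta).$$

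Truncating a nonnegative term to obtain a lower bound is in the spirit of Mendelson (2015).

**Lemma A.2 (Lipschitz Minorant).** *If $\lambda_\vartheta$ and $\lambda_{\vartheta'}$ are integrable, then*

$$\underline F_\vartheta\le F_\vartheta,\qquad\mathbb E\underline F_\vartheta=\mathbb EJ_a(\lambda_\vartheta),\qquad|\underline F_\vartheta-\underline F_{\vartheta'}|\le(1+3T_a)|\lambda_\vartheta-\lambda_{\vartheta'}|.$$

*Proof.* By Bayes' rule, $(p_{\vartheta,a}/p_{\vartheta^*,a})(y_a\mid x)=\mathbb E_a\mathrm e^{\lambda_\vartheta}$. Its logarithm is $\mathbb E_a\lambda_\vartheta+\log\{1+\mathbb E_a\varphi(\bar\lambda_\vartheta)\}$. This proves (3) and hence the first claim. The second holds because $T_a$ preserves means. Finally, $\varphi_1$ is 1-Lipschitz, and so is $\log(1+\cdot)$ on $[0,\infty)$. Hence $|J_a(g)-J_a(g')|\le2T_a|g-g'|$, which gives the third. ∎

Let $G_a=\mathbb E_\xi\operatorname{Cov}(\dot\ell\mid x,y_a)$. This family is uniformly integrable, since $\|G_a\|\le T_a\|\dot\ell\|^2$. Its mean is

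$$\mathbb EG_a=I-\mathbb E\big[(\mathbb E_a\dot\ell)(\mathbb E_a\dot\ell)^\top\big]=H_a.\tag{5}$$

**Lemma A.3 (Local Expansions).** *Assume (A2) and (A3). As $h\to0$, uniformly in $a\in[0,1)$:*

1. *$\lambda_h=h^\top\dot\ell+R_h+R'_h$, with $\|R_h\|_2=o(\|h\|)$ and $\|R_h'\|_1=o(\|h\|^2)$.*
2. *$\|J_a(\lambda_h)-\frac12h^\top G_ah\|_1=o(\|h\|^2)$.*
3. *$\mathbb E[F_h-\underline F_h]=o(\|h\|^2)$. In particular, $\mathbb EF_h=\frac12h^\top H_ah+o(\|h\|^2)$.*

*Proof.* Enlarge $L$ so that $L\ge1+\|\dot\ell\|$.

*Part 1.* Let $R_h$ and $R_h'$ be the restrictions of $\lambda_h-h^\top\dot\ell$ to $\{\|h\|M\le L\}$ and to its complement. By (A3),

$$|R_h|\le3\|h\|L,\qquad|R_h'|\le3\|h\|^2M\,\mathbf 1\{\|h\|M>L\}.$$

By (A2), $R_h/\|h\|\to0$ in probability. Dominated convergence gives both claims.

*Part 2.* Write $Y=h^\top(\dot\ell-\mathbb E_a\dot\ell)$, so that $\bar\lambda_h=Y+\bar R_h+\bar R'_h$. By (4),

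$$\big|\varphi_1(\bar\lambda_h)-\tfrac12Y^2\big|\le|\bar R_h'|+2(|Y|+|\bar R_h|)|\bar R_h|+C\min\{Y^2,|Y|^3\}.$$

The right side has mean $o(\|h\|^2)$, by part 1 and the uniform integrability of $\|\dot\ell-\mathbb E_a\dot\ell\|^2$. So $J_a(\lambda_h)$ is within $o(\|h\|^2)$ in $L^1$ of $\mathbb E_\xi\log(1+\frac12\mathbb E_aY^2)$. Now use $0\le v-\log(1+v)\le\min\{v,v^2\}$ and uniform integrability again.

*Part 3.* Put $Z_h=\mathbb E_a\mathrm e^{\lambda_h}$. Since $\mathbb E\mathrm e^{\lambda_h}=\mathbb EZ_h=1$,

$$\mathbb EF_h=\mathbb E\varphi(\lambda_h)-\mathbb E\varphi(\log Z_h).$$

The estimate in part 2, without centering, gives $\mathbb E\varphi_1(\lambda_h)=\frac12h^\top Ih+o(\|h\|^2)$. Moreover,

$$(\varphi-\varphi_1)(\lambda_h)\le C(\mathrm e^{\lambda_h/2}-1)^2\,\mathbf 1\{\lambda_h>\log2\},$$

and the right side has mean $o(\|h\|^2)$ by (A2).

Squaring the expansion in (A2) gives

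$$\|\mathrm e^{\lambda_h}-1-h^\top\dot\ell\|_1=o(\|h\|),\tag{6}$$

so $\|Z_h-1-h^\top\mathbb E_a\dot\ell\|_1=o(\|h\|)$. It follows that $\|h\|^{-2}\{\varphi(\log Z_h)-\frac12(h^\top\mathbb E_a\dot\ell)^2\}\to0$ in probability, uniformly in $a$. Its negative part is bounded by the uniformly integrable family $\|\mathbb E_a\dot\ell\|^2$. Hence

$$\mathbb E\varphi(\log Z_h)\ge\tfrac12\mathbb E(h^\top\mathbb E_a\dot\ell)^2-o(\|h\|^2).$$

By (5), $\mathbb EF_h\le\frac12h^\top H_ah+o(\|h\|^2)$. Part 2 and $\underline F_h\le F_h$ finish the proof. ∎

## B Proofs of Consistency and Asymptotic Normality

### B.1 Proof of Main Theorem 3.1

Throughout, $F$ and $\underline F$ are taken at level $a_n$. We use the weak law of large numbers for uniformly integrable, rowwise i.i.d. arrays. By near-optimality,

$$\mathbb P_n\underline F_{\widehat\vartheta_n}\le\mathbb P_nF_{\widehat\vartheta_n}\le o_P(1/n).\tag{7}$$

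**Step 1. Consistency.** Fix $\vartheta\notin\Theta^*$. Since $\mathbb E[\mathrm e^{\lambda_\vartheta}\mid x]=1$, the function $\lambda_\vartheta$ is not a function of $x$ alone. By Lemma A.1(3), $c_\vartheta:=\mathbb EJ_a(\lambda_\vartheta)>0$.

Write $\mathbb EJ_a(\lambda_\vartheta)$ as an integral over $x$ and the value of $y_a$. The integrand is nonnegative, and it is continuous in $a$ by dominated convergence. Fatou's lemma gives $\liminf_n\mathbb EJ_{a_n}(\lambda_\vartheta)\ge c_\vartheta$.

By (A1), there is an open ball $U$ around $\vartheta$ such that $O=\sup_{\vartheta'\in U}|\lambda_{\vartheta'}-\lambda_\vartheta|$ has mean below $c_\vartheta/8$. Lemma A.2 gives

$$\inf_{\vartheta'\in U}\mathbb P_n\underline F_{\vartheta'}\ge\mathbb P_n\underline F_\vartheta-\mathbb P_n(1+3T_{a_n})O\ge c_\vartheta/2-o_P(1).$$

Finitely many such balls cover the complement of any open neighborhood of $\Theta^*$. With (7), this proves part 1.

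**Step 2. Curvature.** Taking conditional expectations in (6) gives $\mathbb E[\dot\ell\mid x]=0$. If $v^\top H_av=0$, then (5) and Lemma A.1(3) show that $v^\top\dot\ell$ is a function of $x$, hence zero. Thus $H_a\succ0$. By Lemma A.1(2), $H_{a_n}\to H_a$. Lemma A.3(2) now gives $\mathbb E\underline F_h\ge c\|h\|^2$ for small $h$ and large $n$.

**Step 3. The empirical process.** Take $L\ge1$. By Lemma A.2, $\underline F$ satisfies the bound in (A3) with $L_n=(1+3T_{a_n})L$ and $M_n=(1+3T_{a_n})M$. For $\delta\le\delta_0$ and $\eta\le1$, we claim that

$$\sup_{\substack{\|h\|,\|h'\|\le\delta\\ \|h-h'\|\le\eta\delta}}\big|(\mathbb P_n-\mathbb E)(\underline F_h-\underline F_{h'})\big|\le S_n(\delta,\eta)+\delta^2U_n(\delta),\qquad\mathbb ES_n(\delta,\eta)\le C\delta\sqrt{\eta/n},\tag{8}$$

where $U_n(\delta)=2(\mathbb P_n+\mathbb E)\big[M_n\mathbf 1\{\delta M_n>1\}\big]$.

To see this, split the observations according to whether $\delta M_n\le L_n$. On that set the class is $2L_n$-Lipschitz in $h$. Symmetrization and Dudley's integral bound the mean of its contribution $S_n$ by

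$$C\|L_n\|_2\,n^{-1/2}\int_0^{\eta\delta}\sqrt{p\log(3\delta/u)}\,\mathrm du\le C\delta\sqrt{\eta/n}.$$

Off that set, each increment is at most $2\delta^2M_n$, which proves (8). Note that $U_n$ increases with $\delta$, and that $\sup_n\mathbb EU_n(\delta)\to0$ as $\delta\to0$ by uniform integrability.

**Step 4. The rate.** Let $\widehat h=\widehat\vartheta_n-\vartheta^*$ and $\delta_j=2^j/\sqrt n$. Choose $\bar\delta$ so small that $U_n(\bar\delta)\le c/8$ with probability as close to one as desired. With probability tending to one, $\|\widehat h\|\le\bar\delta/2$ and $\mathbb P_n\underline F_{\widehat h}\le1/n$. On these events, $\delta_j/2<\|\widehat h\|\le\delta_j$ implies

$$S_n(\delta_j,1)\ge c\delta_j^2/8-1/n .$$

For large $j$ this has probability at most $C2^{-j}$. Summing over $j$ gives $\widehat u:=\sqrt n\,\widehat h=O_P(1)$.

**Step 5. The limit.** Let $Q_n(u)=\frac12u^\top H_au-\sqrt n\,u^\top\mathbb P_n\psi_a$. Fix $u$ and put $h=u/\sqrt n$. In Lemma A.3(1), $(1-T_{a_n})R_h$ is centered with variance $o(1/n)$, and $(1-T_{a_n})R'_h$ has $L^1$ norm $o(1/n)$. Also $\psi_{a_n}-\psi_a$ is centered with variance $o(1)$, and $\mathbb P_nG_{a_n}\to H_a$ in probability. With Lemma A.3(2), these give

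$$n\mathbb P_n\underline F_{u/\sqrt n}=Q_n(u)+o_P(1).$$

By (8), this holds uniformly over bounded sets of $u$. By Lemma A.3(3) and Markov's inequality, the same expansion holds for $F$ at each fixed $u$. So for every finite $\mathcal U\subset\mathbb R^p$,

$$Q_n(\widehat u)\le n\mathbb P_nF_{\widehat h}+o_P(1)\le\min_{u\in\mathcal U}n\mathbb P_nF_{u/\sqrt n}+o_P(1)=\min_{u\in\mathcal U}Q_n(u)+o_P(1).$$

The minimizer $u_n=H_a^{-1}\sqrt n\,\mathbb P_n\psi_a$ of $Q_n$ is bounded in probability, and $Q_n(u)-Q_n(u_n)=\frac12\|u-u_n\|_{H_a}^2$. Taking $\mathcal U$ to be a fine net of a large ball gives $\widehat u-u_n=o_P(1)$. The central limit theorem completes part 2.

**Step 6. The covariance.** Since $T_0\dot\ell=0$, we have $V_0=I^{-1}$. Since $(1-T_a)^2\preceq1-T_a$, we have $\Gamma_a\preceq H_a$, and so $V_a\preceq H_a^{-1}$. Let $\Pi^\perp$ be the projection in $L^2$ onto the orthogonal complement of the span of $\dot\ell$. Then

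$$H_a(V_a-I^{-1})H_a=\Gamma_a-H_aI^{-1}H_a=\operatorname{Cov}(\Pi^\perp\psi_a)=\operatorname{Cov}(\Pi^\perp T_a\dot\ell).\tag{9}$$

This proves part 3. For model (1), an equivalent identity appears in Luo and Hashemi (2026, Appendix B). ∎

### B.2 Proof of Corollary 3.2

By passing to subsequences, we may assume $a_n\to a\in[0,1)$.

**Step 1. Reduction to a compact set.** In model (1), put $\mu=\langle\theta,x\rangle$ and $U=\sqrt a\,y_a$. Up to terms free of $\vartheta$, the loss is

$$f(\mu,\nu)=\tfrac{1-a}2\mu^2-\log\cosh(\mu y+\nu)+\mathbb E_\xi\log\cosh(\mu U+\nu).\tag{10}$$

The function $\log\cosh$ is convex and 1-Lipschitz, and $\mathbb E_\xi U=ay$. Hence

$$f(\mu,\nu)\ge\tfrac{1-a}2\big\{(|\mu|-|y|)^2-y^2\big\},\qquad f(0,\nu)=0 .\tag{11}$$

So $\mathbb P_nf\le0$ forces $\mathbb P_n\mu^2\le4\mathbb P_ny^2$. The hyperplane condition gives $\mathbb Exx^\top\succ0$. For a large fixed $R$, we may therefore restrict to $\|\theta\|\le R$ with probability tending to one.

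Adding $\nu=\pm\infty$ makes (M1) a compact submodel of a model of type (M2). On these compact sets the objective is continuous and has a measurable minimizer. Once that minimizer is shown to be consistent, its $\nu$ is finite with probability tending to one, which proves attainment in (M1).

**Step 2. Identifiability and nonsingularity.** Let $\phi_k$ be the component densities, $w_k$ the posterior weights, and $z_k=(y-\langle\theta_k,x\rangle)/\sigma_k$. Distinct Gaussian densities are linearly independent over the polynomials. Indeed, as $y\to\infty$, the one with the lexicographically largest (variance, mean) dominates the others exponentially, as in Teicher (1963).

Suppose $\vartheta\in\Theta^*$. The hyperplane condition provides an $x$ at which $p_\vartheta(\cdot\mid x)=p_{\vartheta^*}(\cdot\mid x)$ and at which distinct vectors among the $\theta_k,\theta_k^*$ have distinct projections. The two mixing measures therefore agree, so $\vartheta$ is a relabeling of $\vartheta^*$.

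The score in a direction $(\dot\pi_k,\dot\theta_k,\dot\sigma_k)_k$ is

$$\sum_kw_k\Big\{\frac{\dot\pi_k}{\pi_k}+\frac{\langle\dot\theta_k,x\rangle z_k}{\sigma_k}+\frac{\dot\sigma_k(z_k^2-1)}{\sigma_k}\Big\}.\tag{12}$$

Suppose it vanishes almost surely. Choose an $x$ at which it vanishes for all $y$, which separates the distinct $\theta_k^*$, and which is orthogonal to no nonzero $\dot\theta_k$. Linear independence forces the direction to be zero. Thus $I\succ0$.

**Step 3. Regularity.** On the compact parameter set, $|\log p_\vartheta|\le C(1+y^2+\|x\|^2)$. This gives (A1).

Near $\vartheta^*$, the function $\sqrt{p_\vartheta}$ is smooth in $\vartheta$. The conditional Fisher information is continuous, and it is bounded by the complete-data information, which is at most $C(1+\|x\|^2)$. So the Fisher information is finite and continuous. These properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6), which gives (A2).

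For (A3), let $\|\vartheta-\vartheta^*\|\le\delta$ with $\delta$ small, and put $z=\min_k|z_k|$. Then $w_k\le C\exp\{-(z_k^2-z^2)/2\}$, so $\sum_kw_kz_k^2\le z^2+C$. Also $z\le C(z_*+\delta\|x\|)$, where $z_*=\min_k|y-\langle\theta^*_k,x\rangle|$. By (12),

$$\|\nabla_\vartheta\log p_\vartheta\|\le C(1+\|x\|)(1+z_*^2)+C\delta\|x\|^2 .$$

The variable $z_*$ is at most the absolute regression noise, so its conditional moments given $x$ are bounded. Thus (A3) holds with $M=C\|x\|^2$. Main Theorem 3.1 now gives consistency and the limit $\mathcal N(0,V_a)$.

**Step 4. No positive level is efficient.** Suppose $0<a<1$ and $V_a=I^{-1}$. In both models, each $w_k-\pi_k^*$ lies in the span of $\dot\ell$. By Main Theorem 3.1(3) and (12), for almost every $x$ each $T_a(1-w_j)$ has the form $\sum_kq_kw_k$, where the $q_k$ are polynomials in $y$ of degree at most two.

Fix such an $x$ at which the true pairs $(\sigma_k,\mu_k)$ are distinct, where $\mu_k=\langle\theta_k^*,x\rangle$. Label them so that $(\sigma_1,\mu_1)$ is lexicographically largest. Put $b^2=(1-a)/a$, and let $\tilde\phi_k,\tilde w_k$ refer to the mixture with variances $v_k=\sigma_k^2+b^2$. Then

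$$T_a(1-w_1)(y)=\mathbb E_\xi[1-\tilde w_1(y+b\xi)].$$

This tends to zero as $y\to\infty$, which forces $q_1=0$. So for large $y$,

$$c\max_{k\ge2}\ \min_{|u-y|\le1}\frac{\tilde\phi_k}{\tilde\phi_1}(u)\ \le\ T_a(1-w_1)(y)\ \le\ Cy^2\max_{k\ge2}\frac{\phi_k}{\phi_1}(y).$$

For $|u-y|\le1$,

$$\log\frac{\tilde\phi_k}{\tilde\phi_1}(u)=\begin{cases}-\dfrac{\sigma_1^2-\sigma_k^2}{2v_1v_k}\,y^2+O(y),&\sigma_k<\sigma_1,\\[2mm]-\dfrac{\mu_1-\mu_k}{v_1}\,y+O(1),&\sigma_k=\sigma_1.\end{cases}$$

The same formulas hold for $\phi_k/\phi_1$ with each $v_j$ replaced by $\sigma_j^2<v_j$. The lower bound thus exceeds the upper bound by an exponentially growing factor, a contradiction. ∎

## C Proofs of the Finite-Sample Guarantees

Write $y=S(\mu^*+\varepsilon)$, where $\mu^*=\langle\theta^*,x\rangle$, $S=\pm1$ is the label, $\varepsilon\sim\mathcal N(0,1)$, and $x,S,\varepsilon$ are independent. We use the loss (10), and we always take $|\nu|\le\bar\nu$. Put

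$$h=\theta-\theta^*,\quad\delta=\langle h,x\rangle,\quad\beta=\nu-\nu^*,\quad\kappa=(1+\tau)^{-1/2},\quad\omega=\frac1{1+a\mu^{*2}}.$$

For $s>0$ let $g=\mu^*/s\sim\mathcal N(0,1)$, so that $\omega=(1+\tau g^2)^{-1}$. Since $\int(1+\tau g^2)^{-1}\mathrm dg=\pi/\sqrt\tau$ and $(1+g^2)\mathrm e^{-g^2/2}$ is bounded,

$$\mathbb E\big[\omega(1+\langle u,x\rangle^2)\big]\le C\kappa\qquad\text{for }\|u\|\le1 .\tag{13}$$

If $\langle\theta,\theta^*\rangle\ge0$, then

$$\big||\mu|-|\mu^*|\big|=\min\{|\langle h,x\rangle|,|\langle\theta+\theta^*,x\rangle|\},\qquad\|\theta+\theta^*\|\ge\max\{\|h\|,s\}.\tag{14}$$

We use two concentration results.

**Bernstein's inequality.** If $\mathbb E|Y|^k\le k!\,\sigma^2b^{k-2}$ for all integers $k\ge2$, then $|(\mathbb P_n-\mathbb E)Y|\le C(\sigma\sqrt{u/n}+bu/n)$ with probability at least $1-2\mathrm e^{-u}$.

**Chaining** (Dirksen, 2015, Theorem 3.5, with entropy-integral bounds). Suppose the increments $Y_\vartheta-Y_{\vartheta'}$ of a separable class satisfy this moment condition with $\sigma=D(\vartheta,\vartheta')$ and $b=D'(\vartheta,\vartheta')$, for pseudometrics $D,D'$. Let $N_D,N_{D'}$ be their covering numbers. Then for $u\ge1$, with probability at least $1-\mathrm e^{-u}$,

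$$\sup_\vartheta|(\mathbb P_n-\mathbb E)(Y_\vartheta-Y_{\vartheta^*})|\le\frac C{\sqrt n}\int_0^{\operatorname{diam}D}\!\sqrt{u+\log N_D(\eta)}\,\mathrm d\eta+\frac Cn\int_0^{\operatorname{diam}D'}\!\{u+\log N_{D'}(\eta)\}\,\mathrm d\eta .\tag{15}$$

### C.1 Derivative and Curvature Bounds

**Lemma C.1 (Derivatives of the Loss).** *Let $\Lambda=1+|\varepsilon|+|\delta|$. Then*

$$f(\mu,\nu)=\tfrac{1-a}2\{(\delta-\varepsilon)^2-y^2\}+\mathcal B(\mu,\nu),$$

*where $\mathcal B(\mu^*,\nu^*)\le C(1+\varepsilon^2)$ and*

$$|\partial_\mu^j\partial_\nu^k\mathcal B|\le C\Lambda^j\min\{1,\Lambda^2\omega\}\qquad\text{for }1\le j+k\le3 .$$

*Proof.* Put $B(m,\nu;u)=\log(1+\mathrm e^{-2mu-2S\nu})$. In (10), replace $\xi$ by $S\xi$ and use $\log\cosh(\pm z)=z+\log(1+\mathrm e^{-2z})-\log2$. This gives the representation with

$$\mathcal B=-B(\mu,\nu;\mu^*+\varepsilon)+\mathbb E_\xi B\big(\sqrt a\mu,\nu;\sqrt a\mu^*+\sqrt a\varepsilon+\sqrt{1-a}\,\xi\big).$$

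Both terms involve $B(m,\nu;u)$ with $u=m^*+\zeta$, where $m^*$ is $\mu^*$ or $\sqrt a\mu^*$. The bound at the truth follows from $B\ge0$ and $-2m^*u\le\zeta^2/2$.

Next, $|\partial_m^j\partial_\nu^kB|\le C|u|^j\min\{1,\mathrm e^{-2mu}\}$. Let $\Lambda'=1+|\zeta|+|m-m^*|$. If $|m^*|\le2\Lambda'$, then $|u|\le3\Lambda'$. Otherwise $mu\ge m^{*2}/4$ and $|u|\le2|m^*|$. In both cases,

$$|\partial_m^j\partial_\nu^kB|\le C\Lambda'^j\min\{1,\Lambda'^2/(1+m^{*2})\}.$$

Finally, use $\Lambda'\le\Lambda(1+|\xi|)$ and $1/(1+m^{*2})\le\omega$, and average over $\xi$. ∎

Define a pseudometric by

$$D^2(\vartheta,\vartheta')=\begin{cases}\|\theta-\theta'\|^2+\kappa(\nu-\nu')^2,&s\ge s_0,\\ \|\theta\tanh\nu-\theta'\tanh\nu'\|^2+\|\theta\theta^\top-\theta'\theta'^\top\|_F^2,&s<s_0 .\end{cases}$$

The second line is a lifting to first and second moments, of the kind used by Chen et al. (2018). Let $c_0=\frac12(1+s_0^{-2})^{-1/2}$ and

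$$A=\{|\mu^*|\ge c_0,\ a\mu^{*2}\le1\}.$$

If $s\ge s_0$, then $A\supset\{\kappa/2\le|g|\le\kappa\}$, so $\Pr(A)\ge c\kappa$.

**Lemma C.2 (Population Curvature).** *For every $x$,*

$$\mathbb E[F_\vartheta\mid x]\ge c(|\mu|-|\mu^*|)^2\min\{1,\mu^{*2}\}.\tag{16}$$

*On $A$,*

$$\mathbb E[F_\vartheta\mid x]\ge c\beta^2-C\delta^2.\tag{17}$$

*If $\langle\theta,\theta^*\rangle\ge0$ and $\|h\|\le R$, then $\mathbb EF_\vartheta\ge c_RD^2(\vartheta,\vartheta^*)$, where $c_R>0$ may also depend on $R$.*

*Proof.* Let $b=\sqrt{1-a}$ and $W=(y-\sqrt a\,y_a)/b$. By the chain rule, $\mathbb E[F_\vartheta\mid x]$ is the average over $y_a$ of the KL divergence from the true to the candidate law of $W$ given $(x,y_a)$. Under $\vartheta$, this law is that of $Sb\mu+Z$, where $Z\sim\mathcal N(0,1)$ is independent of $S$ and the conditional mean of $S$ is $\tanh(\sqrt a\mu y_a+\nu)$.

Put $\chi(m)=\mathbb E|m+Z|$. Its derivative $\chi'(m)=\mathbb E\operatorname{sgn}(m+Z)$ is odd and 1-Lipschitz. On $[0,\infty)$ it is concave and at least $c\min\{m,1\}$.

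*Proof of (16).* The law of $|W|$ is that of $|b\mu+Z|$, whatever the weights. This is a 1-Lipschitz function of $Z$, so it is 1-sub-Gaussian. The Donsker–Varadhan formula then bounds the KL divergence below by $\frac12\{\chi(b\mu)-\chi(b\mu^*)\}^2$. For $m,m'\ge0$, concavity gives $|\chi(m)-\chi(m')|\ge\frac12|m-m'|\,\chi'(\max\{m,m'\})$. This proves (16).

*Proof of (17).* The conditional mean of $\operatorname{sgn}W$ is $\Psi(\mu,\nu)=\tanh(\sqrt a\mu y_a+\nu)\chi'(b\mu)$. By Pinsker's inequality, the KL divergence is at least $\frac12\{\Psi(\mu,\nu)-\Psi(\mu^*,\nu^*)\}^2$. On $A$, the event $|y_a|\le1$ has conditional probability at least $c$. On that event, $\Psi$ is 2-Lipschitz in $\mu$ and $|\partial_\nu\Psi(\mu^*,\nu)|\ge c$. This proves (17).

*The case $s\ge s_0$.* Any three standard Gaussian variables all exceed $0.1$ in absolute value with probability at least $3/4$. So (14) and (16) give $\mathbb EF_\vartheta\ge c\|h\|^2$. Also (17) gives $\mathbb EF_\vartheta\ge c\kappa\beta^2-C\|h\|^2$. A convex combination of these bounds proves the claim.

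*The case $s<s_0$.* Put $m_1=\mu\tanh\nu$, $m_2=\mu^2$, $\Delta_i=m_i-m_i^*$ and $\rho(u)=\mu\tanh(\mu u+\nu)$. Stars denote true values. Taking expectations in the path-integrated form of the loss gives

$$\mathbb E[F_\vartheta\mid x]=\tfrac12\int_a^1\mathbb E\big[(\rho-\rho^*)^2(\sqrt\alpha\,y_\alpha)\mid x\big]\,\mathrm d\alpha .$$

This is the integrated de Bruijn identity of Luo and Hashemi (2026, Appendix A).

Suppose $|\mu|,|\mu^*|\le R'$. For $\alpha\in[\bar a,1)$, the conditional density of $\sqrt\alpha\,y_\alpha$ is bounded below on $[0,1]$. Now $\rho'=m_2-\rho^2$ and $\rho(0)=m_1$. With $P(u)=\int_0^u(\rho+\rho^*)$ and $v(u)=\int_0^u\mathrm e^{P}$, it follows that

$$\mathrm e^{P}(\rho-\rho^*)=\Delta_1+\Delta_2v .$$

Since $|P|\le2R'$ on $[0,1]$,

$$\int_0^1(\rho-\rho^*)^2\,\mathrm du\ge\mathrm e^{-6R'}\int_0^{\exp(-2R')}(\Delta_1+\Delta_2v)^2\,\mathrm dv\ge c_{R'}Q,\qquad Q:=\Delta_1^2+\Delta_2^2 .$$

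The matrix $\theta\theta^\top-\theta^*\theta^{*\top}$ has rank at most two, so $\mathbb EQ\asymp D^2(\vartheta,\vartheta^*)$. Since $Q$ is a Gaussian polynomial of degree at most four, $\mathbb EQ^2\le C(\mathbb EQ)^2$. Choose $R'$ large in terms of $R$. By Cauchy–Schwarz, the event $\max\{|\mu|,|\mu^*|\}>R'$ then carries at most half of $\mathbb EQ$. The claim follows. ∎

### C.2 Proof of Main Theorem 4.1

**Step 1. Localization.** A minimizer exists almost surely by (11). Comparing it with $\vartheta^*$ through (11) and Lemma C.1 gives $\mathbb P_n(|\widehat\mu|-|y|)^2\le C\,\mathbb P_n(1+\varepsilon^2)$. Since $||y|-|\mu^*||\le|\varepsilon|$, we have $\mathbb P_n(|\widehat\mu|-|\mu^*|)^2\le C$ with probability at least $1-\mathrm e^{-t}$.

For unit vectors $u,v$, the sets $\{|\langle u,x\rangle|\ge0.1,\ |\langle v,x\rangle|\ge0.1\}$ have probability at least $3/4$, and they form a class of VC dimension $O(d)$. Since $n\ge C(d+t)$, all of them have empirical frequency at least $1/2$ with probability at least $1-\mathrm e^{-t}$. By (14), $\|\widehat\theta-\theta^*\|\le R$ for a constant $R$. So $\widehat\vartheta_a$ lies in

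$$\mathcal T=\{\vartheta:\|h\|\le R,\ \langle\theta,\theta^*\rangle\ge0,\ |\nu|\le\bar\nu\}.$$

**Step 2. Increments.** We claim that for $\vartheta,\vartheta'\in\mathcal T$, the difference $Y=F_\vartheta-F_{\vartheta'}$ satisfies

$$\mathbb E|Y|^k\le C^kk!\,D^2(\vartheta,\vartheta')\,\|\vartheta-\vartheta'\|^{k-2},\qquad k\ge2 .\tag{18}$$

By Lemma C.1,

$$|Y|\le C(1+|\varepsilon|+|\delta|+|\delta'|)\,|\delta-\delta'|+C\min\{1,\Lambda^2\omega\}\,|\nu-\nu'|.$$

With (13), this gives $\mathbb E|Y|^k\le C^kk!\,(\|\theta-\theta'\|^k+\kappa|\nu-\nu'|^k)$ for every $s$. In particular, (18) holds for $s\ge s_0$.

For $s<s_0$, use the identity

$$\log\frac{\cosh(\mu u+\nu)}{\cosh\nu}=\log\cosh(\sqrt{m_2}\,u)+\log\Big\{1+m_1\frac{\tanh(\sqrt{m_2}\,u)}{\sqrt{m_2}}\Big\}.$$

On the convex set $m_1^2\le m_2\tanh^2\bar\nu$, the derivatives of the right side in $m_1$ and $m_2$ are bounded by $C|u|$ and $Cu^2$. For the second bound, use $|z\operatorname{sech}^2z-\tanh z|\le z^2$. Hence

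$$|Y|\le C(1+y^2)(|m_1-m_1'|+|m_2-m_2'|),$$

and so $\|Y\|_4\le CD(\vartheta,\vartheta')$. Now (18) follows from $\mathbb E|Y|^k\le\|Y\|_4^2\,(\mathbb E|Y|^{2k-4})^{1/2}$ and the preceding moment bound.

**Step 3. Chaining and peeling.** The $D$-ball of radius $\varrho$ around $\vartheta^*$ in $\mathcal T$ satisfies $\log N_D(\eta)\le Cd\log(C\varrho/\eta)$. For $s\ge s_0$ this is the volume bound. For $s<s_0$ it also uses the fact that $d\times d$ matrices of rank at most two and Frobenius norm at most $\varrho$ have $\eta$-nets of size $(C\varrho/\eta)^{Cd}$ (Candès and Plan, 2011, Lemma 3.1). In the Euclidean metric, $\mathcal T$ has bounded diameter and entropy at most $Cd\log(C/\eta)$.

Apply (15) with $\varrho=2^jr$ and $u=t+j$. With probability at least $1-\mathrm e^{-t}$, for all $j\ge1$,

$$\sup_{\vartheta\in\mathcal T:\,D(\vartheta,\vartheta^*)\le2^jr}|(\mathbb P_n-\mathbb E)F_\vartheta|\le C2^j(1+j)r^2 .$$

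If $D(\vartheta,\vartheta^*)>2^{j-1}r$, Lemma C.2 gives $\mathbb EF_\vartheta\ge c4^jr^2$. Since $\mathbb P_nF_{\widehat\vartheta_a}\le0$, we conclude that

$$D(\widehat\vartheta_a,\vartheta^*)\le Cr.\tag{19}$$

This proves the theorem for $s\ge s_0$. For $s<s_0$, combine (19) with (14) and the inequality $\|\theta\theta^\top-\theta^*\theta^{*\top}\|_F^2\ge\frac12\|h\|^2\|\theta+\theta^*\|^2$. ∎

### C.3 Proof of Main Theorem 4.2

Let $\Omega=\operatorname{diag}(\mathrm{Id}_d,\kappa)$, and let $\mathbf e$ be the last basis vector of $\mathbb R^{d+1}$. Write $\dot\ell_\nu=\mathbf e^\top\dot\ell$ and $\psi_\nu=\mathbf e^\top\psi_a$. Let $X$ be the $(d+1)\times2$ matrix with $X^\top v=(\langle v_\theta,x\rangle,v_\nu)$ for $v=(v_\theta,v_\nu)$.

We write $\nabla f$ and $\nabla^2f$ for derivatives in $(\mu,\nu)$, starred at the truth. The score of $p_{\vartheta,a}$ at $\vartheta^*$ is $\mathbb E_a\dot\ell$, so $\psi_a=-X\nabla f^*$. Put $w=(1+|\varepsilon|)^5$, which is independent of $x$. Lemma C.1 gives

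$$\|\nabla f^*\|+\|\nabla^2f^*\|\le Cw,\qquad|\psi_\nu|+|\partial_\nu^2f^*|\le Cw\omega .\tag{20}$$

**Step 1. The orders of $H_a$ and $\Gamma_a$.** The score $\dot\ell$ is the conditional mean, given $(x,y)$, of the complete-data score $(\varepsilon x,S-\tanh\nu^*)$. Hence

$$\mathbb E[(v^\top\dot\ell)^2\mid x]\le\|X^\top v\|^2 .\tag{21}$$

Together with (13) and (20), this gives $H_a\preceq I\preceq\mathrm{Id}$ and $\|H_a\mathbf e\|\le C\kappa$. So $\Gamma_a\preceq H_a\preceq C\Omega$. Letting $\vartheta\to\vartheta^*$ in Lemma C.2 and using Lemma A.3(3) gives $H_a\succeq c\,\Omega$. The case $a=0$ gives $I\succeq c\,\mathrm{Id}$.

Next fix $x\in A$. By (16) and (17), $\mathbb E[F_\vartheta\mid x]\ge c(\delta^2+\beta^2)$ for small $\delta$. Lemma A.3(3), applied to the two-parameter model $(\mu,\nu)$ at this $x$, yields

$$\mathbb E[(v^\top\dot\ell)(v^\top\psi_a)\mid x]\ge c\|X^\top v\|^2\qquad\text{on }A .\tag{22}$$

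By Cauchy–Schwarz and (21), $\mathbb E[(v^\top\psi_a)^2\mid x]\ge cv_\nu^2$ on $A$. So $\|v^\top\psi_a\|_2\ge c\sqrt\kappa\,|v_\nu|$.

If $v_\nu=0$, then $\|v^\top\psi_a\|_2\ge v^\top H_av/\|v^\top\dot\ell\|_2\ge c\|v_\theta\|$. For general $v$, the triangle inequality gives $\|v^\top\psi_a\|_2\ge c\|v_\theta\|-C\sqrt\kappa\,|v_\nu|$. Combining the two lower bounds gives $\Gamma_a\succeq c\,\Omega$. Thus

$$\Gamma_a\asymp H_a\asymp\Omega,\qquad V_a\asymp H_a^{-1}\asymp\Omega^{-1}.\tag{23}$$

We also record a consequence of (21) and of (22) at $a=0$:

$$c\|v\|^2\le\mathbb E[(v^\top\dot\ell)^2\mid g]\le g^2\|v\|^2\qquad\text{when }|g|\ge1 .\tag{24}$$

**Step 2. Upper bound on the efficiency loss.** For $\tau\ge1$, (23) gives $\|V_a-I^{-1}\|\le C\sqrt\tau$. For $\tau\le1$, we use a cancellation observed by Luo and Hashemi. With $U=ay+\sqrt{a(1-a)}\,\xi$,

$$T_a\dot\ell=X\,\mathbb E_\xi\begin{pmatrix}U\tanh(\mu^*U+\nu^*)-a\mu^*\\ \tanh(\mu^*U+\nu^*)-\tanh\nu^*\end{pmatrix}.$$

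Gaussian integration by parts bounds the first averaged entry by $a(|y|+|\mu^*|)$. Taylor's formula bounds the second by $a|\mu^*|(|y|+|\mu^*|)$. Since $s\ge s_0$,

$$\|v^\top T_a\dot\ell\|_2\le Ca(1+s)^2\|v\|\le C\tau\|v\| .\tag{25}$$

By (9) and (23), $\|V_a-I^{-1}\|\le C\tau^2$.

**Step 3. Lower bound on the efficiency loss.** Let $\eta=\|\Pi^\perp\psi_\nu\|_2=\|\Pi^\perp T_a\dot\ell_\nu\|_2$. By (9),

$$\|V_a-I^{-1}\|\ge\eta^2/\|H_a\mathbf e\|^2\ge c\,\eta^2/\kappa^2 .$$

It suffices to find a constant $\tau_0$ such that $\eta\ge c\tau$ for $\tau\le\tau_0$, and $\eta\ge c\sqrt\kappa$ for $\tau\ge\tau_0$.

*Small $\tau$.* Let $v^\top\dot\ell$ be the projection of $T_a\dot\ell_\nu$ onto the span of $\dot\ell$. By (25), $\|v\|\le C\tau$. Note that $\operatorname{Cov}(\dot\ell_\nu,y_a\mid x)=\sqrt a\,\mu^*\operatorname{sech}^2\nu^*$. Using (21) and Cauchy–Schwarz twice,

$$\mathbb E[(T_a\dot\ell_\nu)^2\mid x]^{1/2}\ge\mathbb E[\dot\ell_\nu T_a\dot\ell_\nu\mid x]=\mathbb E[(\mathbb E_a\dot\ell_\nu)^2\mid x]\ge\frac{\operatorname{Cov}(\dot\ell_\nu,y_a\mid x)^2}{\operatorname{Var}(y_a\mid x)}\ge\frac{c\,\tau g^2}{1+\tau g^2}.$$

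Let $R\ge1$, and suppose $R\le|g|\le2R$ and $\tau\le\tau_0:=1/(4R^2)$. By (24), the conditional $L^2$ norm of $T_a\dot\ell_\nu-v^\top\dot\ell$ given $g$ is at least $\tau(cR^2-CR)$. Fixing $R$ large gives $\eta\ge c\tau$.

*Large $\tau$.* Let $\tau\ge\tau_0$, and now let $v^\top\dot\ell$ be the projection of $\psi_\nu$. Take $R'\ge1$ and put $q=\Pr(|g|\ge R')$. By (24), the $L^2$ norm of $v^\top\dot\ell$ on $\{|g|\ge R'\}$ is at least $c\sqrt q\,\|v\|$. By (20), that of $\psi_\nu$ is at most $C\sqrt q/(\tau R'^2)$. Hence $\|v\|\le C/(\tau R'^2)+C\eta/\sqrt q$. With (21) and (23),

$$c\sqrt\kappa\le\|\psi_\nu\|_2\le\eta+\|v\|\le\frac C{\tau R'^2}+\frac{C\eta}{\sqrt q}.$$

Since $1/\tau\le C\sqrt\kappa$ for $\tau\ge\tau_0$, fixing $R'$ large gives $\eta\ge c\sqrt\kappa$. This completes part 2.

**Step 4. The estimating equation.** In this step and the next, constants may depend on $\gamma$. Each of finitely many bounds holds outside an event whose probability is a small multiple of $\gamma$. Put $r=\sqrt{d/n}$ and $\widehat v=\widehat\vartheta_a-\vartheta^*=(h,\beta)$. By (19),

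$$\|h\|^2+\kappa\beta^2\le Cr^2 .$$

Since $n\kappa\ge C_\gamma d$, the estimate $\widehat\nu$ is interior. Therefore $\mathbb P_nX\nabla f(\widehat\mu,\widehat\nu)=0$.

Let $\mathcal R=\nabla f(\mu,\nu)-\nabla f^*-\nabla^2f^*\,(\delta,\beta)^\top$. Apply Lemma C.1 to the third derivatives when $|\delta|\le1$, and to each of the three terms when $|\delta|>1$. This gives

$$\|\mathcal R\|\le Cw\Big\{\frac{\delta^2}{1+|\delta|}+\omega\beta^2\Big\}.\tag{26}$$

In particular, the Hessian of $\mathbb EF_\vartheta$ at $\vartheta^*$ is $\mathbb E[X\nabla^2f^*X^\top]$. By Lemma A.3(3), it equals $H_a$.

Let $E=\{w\le1/r\}$. The estimating equation becomes $\mathbb P_n\psi_a-H_a\widehat v=R_1+R_2+R_3$, where

$$
\begin{aligned}
R_1&=(\mathbb P_n-\mathbb E)\big[\mathbf 1_EX\nabla^2f^*X^\top\big]\,\widehat v,\qquad R_2=\mathbb P_n[\mathbf 1_EX\mathcal R],\\
R_3&=\mathbb P_n\big[\mathbf 1_{E^c}X\{\nabla f(\widehat\mu,\widehat\nu)-\nabla f^*\}\big]-\mathbb E\big[\mathbf 1_{E^c}X\nabla^2f^*X^\top\big]\,\widehat v .
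\end{aligned}
$$

We show that each $R_i$ has $\theta$-block of norm at most $Cr^2/\sqrt\kappa$ and $\nu$-entry at most $Cr^2$ in absolute value. By (23), this gives $\|R_i\|_{H_a^{-1}}\le Cr^2/\sqrt\kappa$, which is part 1.

**Step 5. The three remainders.**

*The term $R_1$.* For a unit vector $v$, (20) bounds the $k$-th absolute moment of $\mathbf 1_Ev^\top X\nabla^2f^*X^\top v$ by $C^kk!\,r^{-(k-2)}$. Bernstein's inequality on a $1/4$-net bounds the norm of the matrix in $R_1$ by $C\{r+d/(nr)\}\le Cr$. By (13) and (20), its $(\nu,\nu)$ entry has variance at most $C\kappa/n$. So the $\theta$-block of $R_1$ is at most $Cr\|\widehat v\|\le Cr^2/\sqrt\kappa$, and the $\nu$-entry is at most $Cr\|h\|+C\sqrt{\kappa/n}\,|\beta|\le Cr^2$.

*The term $R_2$.* By Markov's inequality, $\mathbb P_n[w^2\omega]\le C\kappa$. Also $\|\mathbb P_nxx^\top\|\le C$. By Cauchy–Schwarz, the term $w\omega\beta^2$ in (26) contributes at most $C\sqrt\kappa\,\beta^2\le Cr^2/\sqrt\kappa$ to the $\theta$-block. It contributes at most $C\kappa\beta^2\le Cr^2$ to the $\nu$-entry.

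For the other term in (26), let $\Phi(z)=z^3/(1+rz)$, which is increasing and convex on $[0,\infty)$. Write $h=C_1ru$ with $C_1\ge1$ and $\|u\|\le1$. Since $\Phi(z)/z$ is increasing, every $z'\ge0$ satisfies

$$\frac{\delta^2z'}{1+|\delta|}\le C_1^2r^2\big\{\Phi(|\langle u,x\rangle|)+\Phi(z')\big\}.$$

Take $z'=1$ for the $\nu$-entry, and $z'=|\langle v,x\rangle|$ with $\|v\|=1$ for the $\theta$-block. Both contributions are then at most $Cr^2$, provided that

$$\sup_{\|u\|\le1}\mathbb P_n\big[\mathbf 1_Ew\,\Phi(|\langle u,x\rangle|)\big]\le C.\tag{27}$$

To prove (27), let $\mathcal U$ be a $1/2$-net of the unit sphere with $|\mathcal U|\le5^d$. The unit ball lies in the convex hull of $2\mathcal U$, so by convexity it suffices to consider $u\in2\mathcal U$. For such $u$, the summand is at most $C\min\{w|Z|^3,r^{-2}Z^2\}$, where $Z=\langle u,x\rangle/2$ is standard Gaussian. Its mean is at most $C$, and its $k$-th moment is at most $C^kk!\,r^{-2(k-2)}$. Bernstein's inequality and a union bound give $C\{1+r+d/(nr^2)\}\le C$, as required.

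*The term $R_3$.* All moments of $w$ are finite, so $\mathbb E[\mathbf 1_{E^c}w^2]\le Cr^4$. This bounds the second term of $R_3$ by $Cr^4$. By Markov's inequality, $\mathbb P_n[\mathbf 1_{E^c}w^2]\le Cr^4$, so at most $Cd$ observations lie in $E^c$. Given the noises, their covariates are independent standard Gaussian vectors. Hence $\|\mathbb P_n[\mathbf 1_{E^c}XX^\top]\|\le Cr^2$.

Lemma C.1 gives $\|\nabla f(\widehat\mu,\widehat\nu)-\nabla f^*\|\le C(w+|\delta|)$. By Cauchy–Schwarz, the first term of $R_3$ is at most $Cr(r^2+r\|h\|)\le Cr^2$. This completes part 1.

**Step 6. Limit laws.** By (13), (20) and (23),

$$\mathbb E|v^\top\psi_a|^3\le C(\|v_\theta\|^3+\kappa|v_\nu|^3)\le C\kappa^{-1/2}(v^\top\Gamma_av)^{3/2}.$$

Take $v=H_a^{-1}u$, so that $v^\top\Gamma_av=u^\top V_au$. In the setting of part 3, $n\kappa\to\infty$, and Lyapunov's theorem gives

$$\sqrt n\,u^\top H_a^{-1}\mathbb P_n\psi_a\big/\sqrt{u^\top V_au}\ \xrightarrow{\mathsf d}\ \mathcal N(0,1).$$

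By part 1 and $V_a\asymp H_a^{-1}$, the standardized remainder is $O_P(d/\sqrt{n\kappa})=o_P(1)$. This proves the limit in part 3.

If $\tau\to0$, part 2 gives $u^\top V_au/u^\top I^{-1}u\to1$ uniformly in $u$. Otherwise, take $u$ to be a top eigenvector of $V_a-I^{-1}$. By part 2, the ratio stays above a constant greater than one along a subsequence, so the limit fails with $I^{-1}$ in place of $V_a$. This completes part 3.

Finally, $H_a^{-1}\psi_a-I^{-1}\dot\ell$ is centered with covariance $V_a-I^{-1}$, whose trace is at most $Cd\tau^2$. Applying part 1 at levels $a$ and $0$ gives

$$\|\widehat\vartheta_a-\widehat\vartheta_0\|=O_P\big(\tau\sqrt{d/n}+d/n\big)$$

whenever $\tau\le1$ and $d=o(n)$. This proves part 4. ∎
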